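# Partial Backorder Inventory System: When Should the Backlog Be Counted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial backorder system of Lim, Wei and Zhang (2024), each waiting customer stays for another period with probability $p$. The base-stock policy counts these customers in the inventory position, and the $(s,q)$-policy was proposed as a substitute for when they cannot be seen. We ask whether they should be counted at all. Letting $p\to1$ with the lead time proportional to the mean patience, we find the exact first-order loss of the best base-stock policy, of the best $(s,q)$-policy, and of the optimal policies with and without backlog information. Counting the backlog wins if the lead time is shorter than the mean patience and loses if it is longer. The better of the two rules is asymptotically within 7.6% of the optimal loss. A hidden backlog produces a second threshold. At a fixed price, reordering what was sold is asymptotically optimal among all policies exactly when the fraction of customers willing to wait out the lead time is at most $1/\sqrt2$. Above this value it pays to probe the backlog with deliberate over-deliveries.

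## 1. Introduction

A base-stock policy orders a unit for every customer who is waiting. If customers are impatient, some of them will be gone when that unit arrives. A manager could instead ignore the waiting customers and reorder only what she sells.

Both rules appear in Lim, Wei and Zhang (2024). They study the base-stock policy when backorders are observed (the **P**-system). They introduce the $(s,q)$-policy for the case where backorders are hidden (the **POP**-system), and its member with $q=0$ reorders sales. They show that each rule earns a fraction of the optimal profit that tends to one as the price grows. This criterion does not rank the two rules. In four entries of their Table 6, however, the rule with less information comes out slightly ahead. This suggests three questions.

1. When is it better to ignore the backlog than to count it?
2. How far is each rule from optimal?
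3. When the backlog is hidden, can any policy improve on reordering sales?

### 1.1. Main Results and Our Approach

We measure a policy by its *loss*, the long-run holding cost plus lost revenue per period. Let $r$ be the price, $\tau$ the lead time, $\sigma^2$ the demand variance and $\epsilon=1-p$. We let $\epsilon\to0$ with $\tau\epsilon\to c\in(0,\infty)$. Thus $c$ is the ratio of lead time to mean patience, and $\rho=e^{-c}$ is the fraction of customers who would wait out the lead time. The price may stay fixed or grow like $\epsilon^{-\beta}$ with $\beta<1$.

In each of four policy classes, the smallest loss is asymptotic to
$$\kappa\cdot r\sigma\sqrt{\epsilon\ln(1/(r\epsilon))},$$
with $\kappa$ as follows.

| Policy class | Backlog | $\kappa$ | Theorem |
|---|---|---|---|
| All policies | observed | $\kappa_{\rm P}=\sqrt{1-\rho^2}$ | 1 |
| Base-stock policies | observed | $\kappa_{\rm BS}=\sqrt{2c/(1+c)}$ | 2 |
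| $(s,q)$-policies, or only $(s,0)$ | hidden | $1$ | 3 |
| All policies | hidden | $\kappa_{\rm POP}=\alpha\rho+\sqrt{(1-\alpha^2)(1-\rho^2)}$ | 4 |

Here
$$\alpha=\min(a,\rho),\qquad a=\sqrt{(1-2\beta)^+/(2-2\beta)},$$
so $a=1/\sqrt2$ at a fixed price.

The intuition is that the optimal policy passes a fraction $\rho$ of each demand shock on to its orders. Base-stock reacts to the whole shock. The $(s,0)$-policy hardly reacts, because its sales equal its deliveries during a stockout. Overreacting and underreacting cost the same at $c=1$.

The proofs compare the net inventory with a linear system. The difficulty is that the holding cost comes from the rare periods in which this comparison fails. We control those periods with sample-path inequalities. For the hidden backlog, we show that learning the state is costly under every policy, and then construct the most likely demand path that escapes the manager's notice until it is too late to react.

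### 1.2. Brief Literature Review

**Partial Backorders:** Das (1977) studies one-for-one replenishment when customers wait for a limited time. Bu, Gong and Chao (2023) and Lim et al. (2024) prove asymptotic optimality of base-stock policies in partial backorder models as shortages become expensive, following Huh et al. (2009) for lost sales. Patience is held fixed in these limits. We know of no earlier result that ranks the two policy families of Lim et al., or that identifies any of the four constants above.

**Long Lead Times:** For lost sales, Reiman (2004) finds a critical lead time beyond which constant ordering beats base-stock. This is the closest precedent for our threshold. Goldberg et al. (2016) prove that constant ordering is asymptotically optimal for long lead times. In continuous review, Xin (2022) gives an asymptotic factor 1.79 for the better of the two policies, and Hu (2026) gives a tight factor $\sqrt2$ for base-stock. Our comparison is between two order-up-to rules, which coincide under lost sales. The policy in Theorem 1 is a minimum-variance controller (Åström 1970), similar in spirit to the projected inventory level policy of van Jaarsveld and Arts (2021). Treating slow abandonment as a linear restoring force is standard in queueing (Ward and Glynn 2003).

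**Partial Observation:** Bensoussan et al. (2008) study the reverse information pattern, in which backorders are seen and stock is not. Stocking extra units to gain information appears in Lariviere and Porteus (1999). Mansourifard et al. (2017) and Paes Leme et al. (2021) track a hidden moving state by occasionally overshooting it. Our probes use the same idea, with a delay before the manager can react.

### 1.3. Paper Structure and Notations

**Paper Structure:** Section 2 gives the model and three tools. Sections 3 and 4 treat observed and hidden backlogs. Section 5 compares the policies, and Section 6 concludes. Theorems are proved where they are stated, and propositions in the Appendix.

**Notation:** We write $x_{[i,j]}=x_i+\dots+x_j$, $x^\pm=\max(\pm x,0)$, and
$$\operatorname{Av}Z=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb EZ_t .$$
Limits in time are taken before $\epsilon\to0$. Constants $C$ may change from line to line. They do not depend on $\epsilon$, and both they and the $o(1)$ terms are uniform in the period, the policy and the history. Arguments by contradiction are understood along a subsequence.

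## 2. Modeling Framework and Preliminaries

### 2.1. Modeling Framework

Demands $D_t$ are i.i.d. nonnegative integers with mean $d>0$ and variance $\sigma^2$. We assume that $\alpha_0=\mathbb P[D_1=0]>0$ and that $\mathbb Ee^{\gamma D_1}<\infty$ for some $\gamma>0$. The integer order $Q_t\ge0$ arrives in period $t+\tau$. The system starts with no stock, backlog or outstanding orders.

Let $X_t$ be the net inventory after the demand of period $t$, with $X_t=0$ for $t\le0$. The stock carried forward is $I_{t+1}=X_t^+$. Each of the $X_t^-$ waiting customers leaves independently with probability $\epsilon$. If $L_t$ of them leave, the backlog is $B_t=X_t^--L_t$, and
$$X_t=X_{t-1}+L_{t-1}+Q_{t-\tau}-D_t. \tag{1}$$

Let $\mathcal F_t$ be generated by $(D_j,L_j)_{j\le t}$ and an independent random seed. A **P**-policy is any policy for which $Q_{t+1}$ is $\mathcal F_t$-measurable. In a **POP**-policy, $Q_{t+1}$ depends only on the seed and on $X_1^+,\dots,X_t^+$, which together determine past orders and sales. Put $n=\tau+1$, and let $A_t=Q_{[1,t-\tau]}$ denote cumulative deliveries. Then $A_{t+n}$ is $\mathcal F_t$-measurable.

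The base-stock policy and the $(s,q)$-policy (with $s,q\ge0$) are, respectively,
$$Q_t=\big(s-I_t+B_{t-1}-Q_{[t-\tau,t-1]}\big)^+,\qquad Q_t=\big(s+q\,\mathbb I_{\{I_t=0\}}-I_t-Q_{[t-\tau,t-1]}\big)^+ .$$

A sale earns $r$, and a unit carried forward costs $h>0$. The loss $\mathcal L$ of a policy is $rd$ minus its long-run average profit. Sales up to period $N$ equal
$$A_N-X_N^+=D_{[1,N]}-L_{[1,N]}-B_N ,$$
and $\mathbb EX_t^-\le d/\epsilon$ for all $t$. With $b=r\epsilon$, it follows that
$$\mathcal L=\operatorname{Av}(hX^++bX^-). \tag{2}$$
If $X^+$ is bounded, we also have
$$\mathcal L\le r\limsup_N\,(d-\mathbb EA_N/N)+h\operatorname{Av}X^+. \tag{3}$$

### 2.2. The Patient-Customer Regime

We fix $h$ and the demand distribution, and let
$$\epsilon\to0,\qquad \tau\epsilon\to c\in(0,\infty),\qquad r=\epsilon^{-\beta+o(1)},\quad 0\le\beta<1 .$$
Set $\ell=\ln(1/b)$ and $u=\sigma\sqrt{\ell/\epsilon}$. Backlogs will be of order $u$ and losses of order $bu$. By the definition of $a$,
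$$\epsilon u\le b^{1-a^2+o(1)},\qquad\text{and}\qquad bu=b^{a^2+o(1)}\ \text{ if }a>0. \tag{4}$$
A quantity is *negligible* if it is $O(ub^{1+\delta})$ for some $\delta>0$. Multiplying by a power of $\ell$ preserves this property.

### 2.3. Some Preliminary Properties

For finitely supported weight vectors, define
$$G(w)=\sum_jw_j(d-D_j),\qquad \langle w,w'\rangle=2\epsilon\sum_jw_jw'_j,\qquad\|w\|^2=\langle w,w\rangle .$$
Let $\zeta_t=L_t-\epsilon X_t^-$. Then (1) reads
$$X_t=pX_{t-1}+\epsilon X_{t-1}^++\zeta_{t-1}+Q_{t-\tau}-D_t .$$
Iterating back to a period $t_0<t$ gives
$$X_t=W_t+G(e^t)+M_t+\epsilon\sum_{t_0<j<t}p^{t-1-j}X_j^+, \tag{5}$$
where $e^t_j=p^{t-j}\,\mathbb I_{\{t_0<j\le t\}}$ and
$$W_t=p^{t-t_0-1}(X_{t_0}+L_{t_0})+\sum_{t_0<j\le t}p^{t-j}(Q_{j-\tau}-d),\qquad M_t=\sum_{t_0<j<t}p^{t-1-j}\zeta_j .$$
Note that $\|e^t\|^2=1-p^{2(t-t_0)}+o(1)$.

For upper bounds it is convenient to overstate abandonment slightly. Put $\hat\epsilon=\epsilon(1+\epsilon^{1/4})$, $\hat p=1-\hat\epsilon$ and $\hat\zeta_t=L_t-\hat\epsilon X_t^-$. The same iteration gives
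$$X_t=Z_t+\sum_{j=1}^t\hat p^{\,t-j}(Q_{j-\tau}-d+\hat\epsilon X_{j-1}^+),\qquad Z_t=\sum_{j=1}^t\hat p^{\,t-j}(d-D_j+\hat\zeta_{j-1}). \tag{6}$$

The first tool adapts the classical Chernoff and Cramér arguments.

**Proposition 1.** *Fix $x,\omega>0$ and an integer $k$. Let $|w_j|\le C$ and $0\le w_j'\le C$.*

*(i) If $\|w\|\le\omega+o(1)$, then*
$$\mathbb E\max_t\Big(\sum_{j\le t}\big[w_j(d-D_j)+w'_j\hat\zeta_{j-1}\big]-xu\Big)^+\le u\,b^{x^2/\omega^2+o(1)} .$$
*This is negligible if $x>\omega$.*

*(ii) Let $\|w\|\le C$ and $w_j=0$ for $j\le t_0$. Let $\mathbb P^w$ have density proportional to $\exp(2\epsilon uG(w)/\sigma^2)$ with respect to $\mathbb P[\,\cdot\mid\mathcal F_{t_0}]$. Then $\mathbb P^w[E]\ge1/2$ implies $\mathbb P[E\mid\mathcal F_{t_0}]\ge b^{\|w\|^2+o(1)}$. If $X_{t_0}^-\le1/\epsilon$, then in $\mathbb P^w$-probability*
$$\max_{t_0<t\le t_0+kn}\big|(G(e^t)+M_t)/u-\langle w,e^t\rangle\big|\to0 .$$

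*(iii) If $\|w\|\to\omega>x$, then $\mathbb E(G(w)-xu)^+/(bu)\to\infty$.*

Call period $t$ a *sighting* if $X_t>0$. At a sighting, even a **POP** manager knows the state. The second tool says that sightings are rare under any good policy.

**Proposition 2.** *If a **P**-policy has $\mathcal L\le Cbu$, then for each fixed $k$,*
$$\operatorname{Av}\mathbb I_{\{X_t>0\}}\le b^{1+o(1)},\qquad \operatorname{Av}\mathbb I_{\{X_i>0\text{ for some }t-kn<i\le t\}}\le u\,b^{1+o(1)} .$$

The third tool turns a plan for the linear system into a policy. A *plan* is a sequence of reals $\tilde Q_i\in[1/C,\ell^3]$, $i\ge1$, each known when $Q_i$ is placed. Set $\tilde Q_i=0$ for $i\le0$. The plan is *implemented* by the orders
$$Q_{[1,i]}=\Big\lfloor\sum_{j\le i}\tilde Q_j(1-\epsilon I_j)^+\Big\rfloor .$$
Define
$$Y_t=Z_t+\sum_{j=1}^t\hat p^{\,t-j}(\tilde Q_{j-\tau}-d),\qquad V_t=X_t-Y_t. \tag{7}$$
By (6), $V_t$ is a function of past plans, orders and on-hand stock.

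**Proposition 3.** *For small $\epsilon$, an implemented plan satisfies*
$$\operatorname{Av}X^+\le\ell^4\operatorname{Av}(Y+1)^+,\qquad \mathcal L\le r\operatorname{Av}(d-\tilde Q)+2h\operatorname{Av}X^+,$$
$$V_t^-\le1+\ell^3\epsilon\sum_{i\ge0}\hat p^{\,i}X^+_{t-n-i}.$$

## 3. Optimal and Base-Stock Policies for the P-System

### 3.1. The Optimal Loss

**Theorem 1.** *The infimum of $\mathcal L/(bu)$ over all **P**-policies tends to $\kappa_{\rm P}=\sqrt{1-\rho^2}$.*

*Proof. Lower bound.* Suppose that $\mathcal L\le xbu$ with $x<\kappa_{\rm P}$. For $t\ge n$, apply (5) with $t_0=t-n$. Then $W_t$ is $\mathcal F_{t_0}$-measurable, and $M_t$ has mean zero given the demands in $(t_0,t]$. Conditioning on these demands, Jensen's inequality gives
$$\mathbb EX_t^+\ge\Psi(\mathbb EW_t),\qquad\Psi(z)=\mathbb E(z+G(e^t))^+ .$$
The function $\Psi$ is convex, nondecreasing and independent of $t$. Taking expectations in (5) gives
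$$\mathbb EW_t=\mathbb EX_t-\epsilon\sum_{i=1}^\tau p^{i-1}\mathbb EX_{t-i}^+ .$$
Since $X_t^+=0$ for $t<n$, we obtain $\sum_{t=n}^N\mathbb EW_t\ge-\sum_{t=n}^N\mathbb EX_t^-$. Therefore
$$\operatorname{Av}X^+\ge\Psi(-\operatorname{Av}X^-)\ge\Psi(-xu).$$
As $\|e^t\|\to\kappa_{\rm P}$, Proposition 1(iii) contradicts $h\operatorname{Av}X^+\le xbu$.

*Upper bound.* Fix $x>\kappa_{\rm P}$, put $D_0=d$, and implement
$$\tilde Q_i=d-\hat\epsilon xu+\hat p^{\,n}\big(\min(D_{i-1},\ell^2)-d\big).$$
This is a plan because $\hat p^{\,n}\to\rho<1$. Removing the truncation only increases $Y_t$, and the last term then cancels all demands up to period $t-n$ in (7). Hence
$$Y_t\le-xu(1-\hat p^{\,t})+\sum_{t-n<j\le t}\hat p^{\,t-j}(d-D_j)+\sum_{j\le t}\hat p^{\,t-j}\hat\zeta_{j-1}.$$
By Proposition 1(i), $\operatorname{Av}(Y+1)^+$ is negligible. Also,
$$\operatorname{Av}(d-\tilde Q)\le\hat\epsilon xu+\mathbb E(D_1-\ell^2)^+=(x+o(1))\epsilon u .$$
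Proposition 3 gives $\mathcal L\le(x+o(1))bu$. ∎

### 3.2. The Base-Stock Policy

Let $\phi_0=1$, $\phi_j=0$ for $j<0$, and
$$\phi_j=p\phi_{j-1}+\epsilon\phi_{j-n},\qquad g_j=\phi_{j-1}-\phi_{j-n}\qquad(j\ge1).$$
In the linearized base-stock system, $g_j$ is the extra backlog $j$ periods after a unit demand shock. In this subsection, put
$$Y_t=X_t-\epsilon\sum_{j\ge1}g_jX_{t-j}^+ .$$

**Proposition 4.** *We have $|g_j|\le1$, $\epsilon\sum_j|g_j|\le C$ and $\sum_jg_j^2=\tau/(p(1+\tau\epsilon))$. On every sample path,*
$$C^{-1}\sum_{t\le N}Y_t^+\le\sum_{t\le N}X_t^+\le(1+\tau\epsilon)\sum_{t\le N}Y_t^+ .$$

The next result shows that the overshooting identified by Lim et al. is of lower order here.

**Proposition 5.** *Consider the base-stock policy with level $s$, and let $m=(nd-s)/(1+\tau\epsilon)$.*

*(i) If $\mathcal L\le Cbu$, then $m\le C'u$ for a constant $C'$.*

*(ii) If $m\le Cu$, then $Y_t=-m+G_t+R_t$, where $G_t=\sum_{j=1}^{t-1}g_j(d-D_{t-j})$ and*
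$$\limsup_t\mathbb E|R_t|^K\le C_K\epsilon^{-K/3}\qquad\text{for every }K\ge3 .$$

**Theorem 2.** *The infimum of $\mathcal L/(bu)$ over base-stock policies tends to $\kappa_{\rm BS}=\sqrt{2c/(1+c)}$.*

*Proof.* By Proposition 4, $\|g\|\to\kappa_{\rm BS}$. Suppose that $m\le Cu$. Taking $K$ large in Proposition 5 shows that $\operatorname{Av}(|R|-\delta u)^+$ is negligible for each fixed $\delta>0$. Moreover,
$$(G_t-m-\delta u)^+-(|R_t|-\delta u)^+\le Y_t^+\le(G_t-m+\delta u)^++(|R_t|-\delta u)^+. \tag{8}$$
Since $X_t^-=X_t^+-Y_t-\epsilon\sum_jg_jX_{t-j}^+$, we also have
$$|\operatorname{Av}X^--m|\le C\operatorname{Av}X^++o(u). \tag{9}$$

For $x>\kappa_{\rm BS}$, choose $s$ so that $m=xu+O(1)$. By (8) and Propositions 1(i) and 4, $\operatorname{Av}X^+$ is negligible. Then (2) and (9) give $\mathcal L\le(x+o(1))bu$.

Now suppose that some level has $\mathcal L\le xbu$ with $x<\kappa_{\rm BS}$. Proposition 5(i) allows us to use (9), which gives $m\le(x+o(1))u$. By (8) and Proposition 1(iii), $\operatorname{Av}Y^+/(bu)\to\infty$. By Proposition 4 the same holds for $X^+$, a contradiction. ∎

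## 4. Partially Observed P-System

### 4.1. The $(s,q)$-Policy

After $Q_{t+1}$ is placed, the stock on hand and on order is $X_t^++A_{t+n}-A_t$. Under the $(s,q)$-policy this never exceeds $s+q$, and
$$A_{t+n}-A_t\le s+q,\quad\text{with equality if }t\ge0\text{ and }X_t\le0. \tag{10}$$
If $q=0$, then $A_{t+n}-A_t=s-X_t^+$ for $t\ge0$. The delivery pattern thus repeats every $n$ periods, except that leftover stock trims its peaks. The following inequality shows that this trimming is enough to keep the pattern regular.

**Proposition 6.** *Under the $(s,0)$-policy, let $Y_t=Z_t-(d-s/n)(1-\hat p^{\,t})/\hat\epsilon$. Then*
$$\operatorname{Av}X^+\le(1+n\hat\epsilon)\limsup_{k\to\infty}\mathbb E\max_{kn<t\le(k+1)n}Y_t^+ .$$

**Theorem 3.** *The infimum of $\mathcal L/(bu)$ over $(s,q)$-policies tends to $1$. So does the infimum over $(s,0)$-policies.*

*Proof. Upper bound.* Fix $x>1$, and take $q=0$ and $s=\lfloor n(d-\hat\epsilon xu)\rfloor$. Choose $\delta>0$ with $xe^{-2\delta}>1$, and cut a block of $n$ periods into $O(1)$ pieces of length at most $\delta/\epsilon$.

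For $i$ in the piece ending at $t$, the variable $Z_i$ is a partial sum of $Z_t$ multiplied by $\hat p^{\,i-t}\le e^{2\delta}$. Propositions 1(i) and 6 therefore show that $\operatorname{Av}X^+$ is negligible.

Summing $A_{t+n}-A_t=s-X_t^+$ gives $nA_{N+n}\ge Ns-\sum_{t\le N}X_t^+$. By (3),
$$\mathcal L\le r(d-s/n)+(h+r/n)\operatorname{Av}X^+=(x+o(1))bu .$$

*Lower bound.* Suppose that an $(s,q)$-policy has $\mathcal L\le xbu$ with $x<1$. Applying (5) from period $0$ and summing by parts gives $X_t=\Gamma_t+H_t+S_t-d/\epsilon$, where
$$\Gamma_t=A_t-\epsilon\sum_{i\ge1}p^{i-1}A_{t-i},\qquad H_t=\epsilon\sum_{i\ge1}p^{i-1}X_{t-i}^+,$$
$$S_t=\frac{dp^t}\epsilon+\sum_{j=1}^tp^{t-j}(d-D_j+\zeta_{j-1}).$$
Since $\mathbb E\zeta_j^2\le d$, we have $\operatorname{Av}|S|\le C\epsilon^{-1/2}=o(u)$. Also $\operatorname{Av}H\le\operatorname{Av}X^+=o(u)$. Hence
$$\Xi_t:=X_t^-+H_t+|S_t|+|\zeta_t|\quad\text{satisfies}\quad\operatorname{Av}\Xi\le(x+o(1))u .$$

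Choose $x<x'<x''<1$ and an integer $k$ with $1-\rho^{2k}>(x'')^2$. Put $t_0=t-kn$. By (10), $\Gamma_{i+n}\ge\Gamma_i$ whenever $i\ge0$ and $X_i\le0$. So if none of $t_0,t_0+n,\dots,t$ is a sighting, then
$$0\ge X_t\ge X_{t_0}-H_{t_0}+S_t-S_{t_0}\ge-\Xi_{t_0}+G(e^t)+M_t .$$

By Markov's inequality, the event $\{\Xi_{t_0}\le x'u\}$ has long-run average probability at least $1-x/x'-o(1)$. On this event, apply Proposition 1(ii) with $w=x''e^t/\|e^t\|^2$. It shows that one of these $k+1$ periods is a sighting with conditional probability at least
$$b^{(x'')^2/(1-\rho^{2k})+o(1)} .$$
The limiting exponent is below one, which contradicts Proposition 2. ∎

### 4.2. The Optimal Loss with a Hidden Backlog

A manager can *probe* by scheduling a short burst of deliveries followed by a lull. If the burst leaves stock over, she learns that the backlog is low and cuts her orders. The next theorem says exactly when this helps.

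**Theorem 4.** *The infimum of $\mathcal L/(bu)$ over all **POP**-policies tends to*
$$\kappa_{\rm POP}=\begin{cases}1,&\rho\le a,\\[2pt] a\rho+\sqrt{(1-a^2)(1-\rho^2)},&\rho>a.\end{cases}$$

*Proof. Lower bound.* If $a=0$, Theorem 1 applies. So let $a>0$, and consider a **POP**-policy with $\mathcal L\le2bu$. Fix $\delta\in(0,1/4)$ and $k\ge3$. Put $t_0=t-kn$ and $t'=t-n$, and let $T$ be the first sighting after $t_0$.

Call the history $\mathcal F_{t_0}$ *good* if
$$X_{t_0}^-\le1/\epsilon,\qquad\mathbb P[T\le t\mid\mathcal F_{t_0}]\le b^{(1-\delta)a^2},\qquad\mathbb P[X_t>0\mid\mathcal F_{t_0}]\le b^{1-\delta}. \tag{11}$$
By (2), (4), Proposition 2 and Markov's inequality, the long-run average probability of a good history tends to one. Fix a good history.

The orders that the policy would place if there were no further sightings are now deterministic. Let $-\mu_iu$ be the value of $W_i$ in (5) under those orders, and define
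$$Y_i=-\mu_iu+G(e^i)+M_i .$$
Actual deliveries follow those orders through period $T+\tau$. Hence $X_i=Y_i$ for $t_0<i\le T$, and $X_i\ge Y_i$ for $t_0<i\le T+\tau$. In particular, $T$ is the first $i>t_0$ with $Y_i>0$.

We first claim that
$$\mu_i\ge(1-2\delta)a\|e^i\|\qquad(t_0+n<i\le t). \tag{12}$$
The norms $\|e^i\|$ are bounded away from zero in this range. If (12) fails at $i$, take $w=(1-\delta)a\,e^i/\|e^i\|$. By Proposition 1(ii), $\mathbb P^w[Y_i>0]\to1$, and therefore
$$\mathbb P[T\le t\mid\mathcal F_{t_0}]\ge b^{(1-\delta)^2a^2+o(1)} .$$
This contradicts (11) and proves the claim.

Next, let $\alpha=\min(a,\rho)$ and $\lambda=\sqrt{(1-\alpha^2)/(1-\rho^2)}$, and take
$$w_j=(1-3\delta)\times\begin{cases}\alpha p^{t'-j},&t_0+n<j\le t',\\ \lambda p^{t-j},&t'<j\le t,\\ 0,&\text{otherwise.}\end{cases}$$
Summing geometric series gives
$$\|w\|\le1-3\delta+o(1),\qquad\langle w,e^t\rangle=(1-3\delta)(\kappa_{\rm POP}-\alpha\rho^{2k-3})+o(1).$$
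For $i\le t'$, only the first part of $w$ overlaps $e^i$. The Cauchy–Schwarz inequality then gives
$$\langle w,e^i\rangle\le(1-3\delta)a\|e^i\|+o(1).$$

By (12) and Proposition 1(ii), $Y_i<0$ throughout $(t_0+n,t']$ with $\mathbb P^w$-probability tending to one. The law of the first $n$ periods is unchanged, so (11) gives $\mathbb P^w[T\le t_0+n]\to0$. Thus, with $\mathbb P^w$-probability tending to one, $T>t'$ and hence $X_t\ge Y_t$.

Put $\kappa'=(1-4\delta)(\kappa_{\rm POP}-\alpha\rho^{2k-3})$. If $\mu_t<\kappa'$, then $\mathbb P^w[X_t>0]\to1$, and so
$$\mathbb P[X_t>0\mid\mathcal F_{t_0}]\ge b^{(1-3\delta)^2+o(1)} .$$
This again contradicts (11). Therefore $\mu_t\ge\kappa'$.

Finally, take $w=0$. With conditional probability tending to one, $T>t$ and $X_t=Y_t\le-(\kappa'-o(1))u$. Averaging over good histories gives $\operatorname{Av}X^-\ge(\kappa'-o(1))u$. Letting $\delta\to0$ and $k\to\infty$ proves the lower bound.

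*Upper bound.* If $\rho\le a$, Theorem 3 applies. So let $\rho>a$, and fix $x\in(\kappa_{\rm POP},2)$. Since $a\le1/\sqrt2$, we have $\kappa_{\rm POP}\ge a$. Take $\delta>0$ small, with $a+\delta<x$.

Let $\nu=\lfloor\delta/\epsilon\rfloor$, and call the multiples of $\nu$ *probes*. To each block $[j\nu,(j+1)\nu)$ assign the last probe $t'\le j\nu-n$. The block is *on alert* if $t'\le0$ or
$$X_{t'}^+-V_{t'}=\max(Y_{t'},-V_{t'})>\delta u,$$
where $Y$ and $V$ are as in (7). The manager knows the left side before she orders for this block.

For $t$ in the block, let $x_t=2$ on alert and $x_t=x$ otherwise. Define
$$\mu_t=\min\Big\{x_t,\ a+\delta+\frac d{2u}\operatorname{dist}(t,\nu\mathbb Z)\Big\},\qquad\tilde Q_{t-\tau}=d-u(\mu_t-\hat p\mu_{t-1})\quad(t\ge n).$$
Since $|\mu_t-\mu_{t-1}|\le d/(2u)$, this is a plan, and its implementation is a **POP**-policy. The sum in (7) telescopes, so $|Y_t-Z_t+\mu_tu|\le1$ for all large $t$.

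We show that $\operatorname{Av}(Y+1)^+$ is negligible by considering three kinds of periods.

*Near a probe.* Periods within distance $4u/d$ of a probe have frequency $O(\epsilon u)$, and $\mu_t\ge a+\delta$ in them. By Proposition 1(i) and (4), they contribute at most $ub^{1-a^2+(a+\delta)^2+o(1)}$, which is negligible.

*Elsewhere, on alert.* Here $\mu_t=2$, and Proposition 1(i) applies directly.

*Elsewhere, not on alert.* Here $\mu_t=x$ and $Z_{t'}\le(a+2\delta)u+1$. Put $\theta=a\sqrt{(1-\rho^2)/(1-a^2)}$. Then $\theta<\rho$, and
$$\kappa_{\rm POP}=\sqrt{1-\rho^2+\theta^2}+(\rho-\theta)a .$$
Since $n\le t-t'<n+2\nu$, the number $\rho_t=\hat p^{\,t-t'}$ equals $\rho+O(\delta)$ and exceeds $\theta$. The sum $\tilde Z_t=Z_t-(\rho_t-\theta)Z_{t'}$ has nonnegative weights, with squared norm at most $1-\rho^2+\theta^2+O(\delta)$. In the present case,
$$Y_t+1\le\tilde Z_t-\big(x-(\rho-\theta)a-O(\delta)\big)u .$$
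Because $x>\kappa_{\rm POP}$, Proposition 1(i) makes this contribution negligible for small $\delta$.

By Proposition 3, $\operatorname{Av}X^+$ is negligible. It remains to show that alerts are rare. At a probe, $\mathbb P[Y_{t'}>\delta u]\to0$ by Proposition 1(i). By the last inequality of Proposition 3, the average of $\mathbb EV_{t'}^-$ over probes is at most
$$1+\ell^3\frac{\epsilon\nu}{1-\hat p^{\,\nu}}\operatorname{Av}X^+=o(u).$$
So a vanishing fraction of blocks is on alert, and
$$\operatorname{Av}(d-\tilde Q)=\hat\epsilon u\operatorname{Av}\mu\le(x+o(1))\epsilon u .$$
Proposition 3 gives $\mathcal L\le(x+o(1))bu$. ∎

## 5. Comparison of the Policies

**Corollary 1.** *The following hold in the limit of Section 2.2.*

1. *The best base-stock policy has a strictly smaller loss than the best $(s,q)$-policy if $c<1$, and a strictly larger loss if $c>1$.*
2. *The ratio of the best base-stock loss to the optimal loss increases from $1$ to $\sqrt2$ as $c$ goes from $0$ to $\infty$. The better of base-stock and $(s,0)$ is within the factor $(1-e^{-2})^{-1/2}<1.076$ of optimal, with equality at $c=1$.*
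3. *At a fixed price, the best $(s,0)$-policy is asymptotically optimal among **POP**-policies if and only if $c\ge\frac12\ln2$.*
4. *Hiding the backlog leaves the optimal loss asymptotically unchanged if and only if $\beta\ge1/2$.*

*Proof.* Part 1 follows from Theorems 2 and 3. For part 2,
$$\frac{\kappa_{\rm BS}^2}{\kappa_{\rm P}^2}=1+\frac c{1+c}\Big(\coth c-\frac1c\Big).$$
Both factors in the last term increase from $0$ to $1$, whereas $1/\kappa_{\rm P}$ decreases in $c$. The worst case for the better rule is therefore $c=1$.

For parts 3 and 4, write $\kappa_{\rm POP}=\cos(\arccos\alpha-\arccos\rho)$. This equals $1$ exactly when $\rho\le a$. It equals $\kappa_{\rm P}$ exactly when $a=0$. ∎

## 6. Conclusions

With patient customers, an order-up-to rule should count the backlog only if the lead time is shorter than the mean patience. The parameter $q$ gives no first-order improvement. The best $(s,q)$-policy is also the benchmark for the learning algorithm of Lim et al. It matches the true hidden-backlog optimum to first order when $\rho\le a$, and probing beats it otherwise.

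These are limit statements for systems in which waiting is cheap relative to holding, that is, $r(1-p)/h\to0$. We give no convergence rates, and the logarithmic scale suggests that convergence is slow. The case in which $r(1-p)/h$ has a positive limit is not covered.

## Appendix: Proofs

**Proof of Proposition 1.** Let $\psi(\gamma)=\ln\mathbb Ee^{\gamma(d-D_1)}\ge0$. As $\gamma\to0$, we have $\psi(\gamma)\sim\sigma^2\gamma^2/2$, $\psi'(\gamma)\sim\sigma^2\gamma$ and $\psi''(\gamma)\to\sigma^2$.

(i) For $0\le z\le\epsilon^{1/4}$, the conditional mean of $e^{z\hat\zeta_t}$ given $\mathcal F_{t-1}$ and $D_t$ is at most
$$\exp\big(X_t^-[\epsilon(e^z-1)-\hat\epsilon z]\big)\le1 .$$
Take $\gamma=2\epsilon ux/(\sigma\omega)^2$, which is $o(\epsilon^{1/4})$. If $\Sigma_t$ is the partial sum in the statement, then $\exp(\gamma\Sigma_t-\sum_{j\le t}\psi(\gamma w_j))$ is a supermartingale. The maximal inequality gives
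$$\mathbb P\big[\max_t\Sigma_t>y\big]\le\exp\big(-\gamma y+(x^2/\omega^2+o(1))\ell\big).$$
Integrate over $y>xu$, using $\gamma xu=2x^2\ell/\omega^2$ and $1/\gamma\le u$.

(ii) Put $\gamma_j=2\epsilon uw_j/\sigma^2$. Under $\mathbb P^w$, the variables $d-D_j$ with $j>t_0$ are independent, with means $2\epsilon uw_j(1+o(1))$ and bounded variances. The abandonment mechanism is unchanged.

The log-density $\Lambda=\sum_j[\gamma_j(d-D_j)-\psi(\gamma_j)]$ has mean $(\|w\|^2+o(1))\ell$ and variance $O(\ell)$ under $\mathbb P^w$. The first claim follows from $\mathbb P[E\mid\mathcal F_{t_0}]=\mathbb E^w[e^{-\Lambda};E]$ and Chebyshev's inequality.

For the second claim, note that $\mathbb E^wG(e^t)=u(\langle w,e^t\rangle+o(1))$ and that
$$p^{t_0-t}\big(G(e^t)-\mathbb E^wG(e^t)+M_t\big)$$
is a martingale whose weights are bounded over $kn$ periods. Over these periods,
$$\sum\mathbb E^w\zeta_j^2\le\sum\mathbb E^wL_j\le X_{t_0}^-+\sum\mathbb E^wD_j\le C/\epsilon .$$
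The martingale therefore has variance $O(1/\epsilon)=o(u^2)$, and Doob's inequality applies.

(iii) Choose $x<x'<x''<\omega$ and tilt by $x''w/\|w\|^2$. Then $G(w)$ has mean $(x''+o(1))u$ and variance $O(1/\epsilon)$. By (ii), $\mathbb P[G(w)>x'u]\ge b^{(x''/\omega)^2+o(1)}$, which gives the claim. ∎

**Proof of Proposition 2.** Let $\nu=\lfloor n/2\rfloor$ and $J\subseteq(t_0+\nu,t_0+2\nu]$. Condition on $\mathcal F_{t_0}$, which fixes all deliveries through period $t_0+2\nu$. Construct a second system $X'$ with the same state at $t_0$ and the same deliveries. Its demands are also the same, except that each demand in $(t_0,t_0+\nu]$ is independently replaced by zero with probability $\sqrt\epsilon$.

We couple abandonments so that $X'-X$ is the size of a set of tokens. Each erased unit of demand creates a token with its own sequence of abandonment coins. In period $j$, the first system has $X_j^--(X_j')^-$ extra waiting customers, which is at most the number of tokens. Each extra customer uses the current coin of a distinct token, and that token is removed if she leaves. All other customers use common coins.

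A token whose coins all say "stay" is never removed. Hence $\min_J(X'-X)$ dominates a binomial variable with parameters $\nu$ and $\sqrt\epsilon(1-\alpha_0)p^n$. Let $y$ be half the mean of this variable, so that $y$ is of order $\epsilon^{-1/2}$. Chernoff's bound gives
$$\mathbb P[\max_JX>0]\le\mathbb P[\max_JX'>y]+e^{-y/4}.$$

The law of the modified demands has density $\prod_j\big(1+\sqrt\epsilon(\mathbb I_{\{D_j=0\}}/\alpha_0-1)\big)$ with respect to the original law. Its $K$th moment is at most $(1+C_K\epsilon)^\nu$, which is bounded. Hölder's inequality now gives, for every $K>1$,
$$\mathbb P[\max_JX>0]\le C_K\,\mathbb P[\max_JX>y]^{1-1/K}+e^{-y/4}. \tag{13}$$
By concavity, (13) remains true without the conditioning and after averaging over $t_0$.

If $J$ is a single period, the average of $\mathbb P[\max_JX>y]$ is at most $\operatorname{Av}X^+/y\le Cb\sqrt\ell$. Since $K$ is arbitrary, the first claim follows.

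Now let $J$ be the whole interval, and let $i$ be its first period with $X_i>y$. Then $X_{i+j}\ge y-D_{[i+1,i+j]}$. The expected total stock over $0\le j\le y/(2d)$ is therefore at least $y^2/(4d)$. These periods lie within $n$ of the start of $J$. So the average of $\mathbb P[\max_JX>y]$ is at most
$$4dn\operatorname{Av}X^+/y^2\le Cbu .$$
Apply (13) and cover $(t-kn,t]$ by $3k$ such intervals. ∎

**Proof of Proposition 3.** Orders are at most $\ell^3+1$, and none is placed when $I_i\ge1/\epsilon$. The stock on hand and on order increases only when an order is placed, so it never exceeds $C\ell^3/\epsilon$. For small $\epsilon$, the cut $K_i=\tilde Q_i\min(1,\epsilon I_i)$ therefore satisfies
$$\ell^{-4}\hat\epsilon X_{i-1}^+\le K_i\le\ell^3\epsilon X_{i-1}^+ .$$
Together with (3) and $b\ell^3\to0$, this gives the bound on $\mathcal L$.

Cumulative rounding errors lie in $(-1,0]$. By (6), (7) and summation by parts,
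$$\Big|V_t-\sum_{j\le t}\hat p^{\,t-j}(\hat\epsilon X_{j-1}^+-K_{j-\tau})\Big|\le1 .$$
The upper bound on $K_i$ gives the bound on $V_t^-$. The lower bound gives
$$X_t\le Y_t+1+\sum_{i\ge1}k_iX_{t-i}^+,\qquad k_i=\hat\epsilon\hat p^{\,i-1}-\ell^{-4}\hat\epsilon\hat p^{\,i-n}\,\mathbb I_{\{i\ge n\}} .$$
Here $k_i\ge0$ for small $\epsilon$, and $\sum_ik_i=1-\ell^{-4}$. Taking positive parts and summing over $t$ completes the proof. ∎

**Proof of Proposition 4.** Let $P(z)=z+\dots+z^\tau$. Since $1-pz-\epsilon z^n=(1-z)(1+\epsilon P(z))$, the generating functions of $\phi$ and $g$ are
$$\phi(z)=\frac1{(1-z)(1+\epsilon P(z))},\qquad g(z)=\frac{P(z)}{1+\epsilon P(z)}. \tag{14}$$
Each $\phi_j$ lies in $[0,1]$, so $|g_j|\le1$.

For $j>n$ we have $g_j=pg_{j-1}+\epsilon g_{j-n}$. Split the indices into blocks $(kn,(k+1)n]$. Each value in a block is a convex combination of values in the preceding block, with weight at least $p^n$ on the last of them. The oscillation of $g$ on block $k$ is thus at most $2(1-p^n)^k$.

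By (14), $g_j+\epsilon g_{[j-\tau,j-1]}=0$ for $j\ge n$. Taking $j=(k+1)n$ shows that zero lies between the extreme values of block $k$. Hence $|g_j|\le2(1-p^n)^k$ on that block, and $\epsilon\sum_j|g_j|\le C$. In particular,
$$\phi_j=1-\epsilon g_{[1,j]}\to1/(1+\tau\epsilon).$$

Sum the identity $p\epsilon g_j^2=p\phi_{j-1}^2+\epsilon\phi_{j-n}^2-\phi_j^2$ to obtain
$$p\epsilon\sum_{j\le N}g_j^2=1-\phi_N^2-\epsilon\sum_{j=N-\tau}^{N-1}\phi_j^2\longrightarrow\frac{\tau\epsilon}{1+\tau\epsilon}.$$

The first sample-path inequality follows from $Y_t^+\le X_t^++\epsilon\sum_j|g_j|X_{t-j}^+$. For the second, let $\Delta_t=\epsilon\sum_{j\ge1}\phi_{j-1}X_{t-j}^+$. Then $X_t=Y_t+\Delta_t-\Delta_{t-\tau}$, and
$$\Delta_{t+1}=p\Delta_t+\epsilon\Delta_{t-\tau}+\epsilon X_t^+\le\max(\Delta_t,\Delta_{t-\tau})+\epsilon Y_t^+ .$$
By induction, $\Delta_{t+1}\le\epsilon\sum_{j\le t}Y_j^+$. Summing the equality in the last display gives
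$$\epsilon\sum_{t\le N}X_t^+=\Delta_{N+1}+\epsilon\Delta_{[N-\tau+1,N]}\le(1+\tau\epsilon)\,\epsilon\sum_{t\le N}Y_t^+ .\qquad∎$$

**Proof of Proposition 5.** Let $s+O_t$ be the inventory position after $Q_t$ is placed, so that $O_t\ge0$ is the overshoot. Then
$$Q_{t+1}=(D_t-L_t-O_t)^+,\qquad O_{t+1}=(O_t+L_t-D_t)^+,$$
$$X_t=s+O_{t-\tau}-D_{[t-\tau,t]}+L_{[t-\tau,t-1]}\qquad(t\ge n). \tag{15}$$
Put $\chi_t=|D_{[t-\tau,t]}-nd|$.

(i) Let $J_t=D_t-Q_{t+1}\ge0$. Cumulative orders are at least cumulative sales, so $J_{[1,N]}\le L_{[1,N]}+B_N+Q_1$. Hence $\operatorname{Av}J\le\epsilon\operatorname{Av}X^-\le C\epsilon u$.

If $t\ge n$ and $Q_{t+1}>0$, then $s=X_t+L_t+D_{[t-\tau,t]}-J_{[t-\tau,t]}$. Therefore
$$(nd-s)^+\,\mathbb I_{\{Q_{t+1}>0\}}\le X_t^-+\chi_t+J_{[t-\tau,t]} .$$
The right side has long-run average at most $Cu$, and $\mathbb P[Q_{t+1}>0]\ge1-\alpha_0-\mathbb EJ_t$. This proves (i).

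(ii) Write $\|\cdot\|_K$ for the $L^K$ norm. We use Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12): for martingale differences $\xi_j$ and $K\ge2$,
$$\mathbb E\Big|\sum\xi_j\Big|^K\le C_K\Big[\mathbb E\Big(\sum\mathbb E(\xi_j^2\mid\text{past})\Big)^{K/2}+\sum\mathbb E|\xi_j|^K\Big].$$
It gives $\|\chi_t\|_K\le C_K\epsilon^{-1/2}$. By (15), $X_t^-\le Cu+\chi_t$ for $t\ge n$. For these $t$ we get $\|X_t^-\|_K\le C_Ku$ and $\|\zeta_t\|_K\le C_K$.

The conditional variance of $\zeta_t$ is at most $\epsilon X_t^-$. The variables with $t<n$ have finite moments, and their weights vanish as $t\to\infty$. With $*$ denoting convolution, we obtain for $K\ge3$
$$\limsup_t\mathbb E|(g*\zeta)_t|^K\le C_K(u^{K/2}+1/\epsilon)\le C_K\epsilon^{-K/3}. \tag{16}$$

We next bound the overshoot. For $t\ge n$ and small $\epsilon$,
$$L_t-D_t\le\xi_t-d/2,\qquad\xi_t=\zeta_t+(d-D_t)+\epsilon(\chi_t-\mathbb E\chi_t).$$
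A sum of $j$ consecutive $\xi_t$ has $L^K$ norm at most $C_K\sqrt j$. For the first two terms this is Rosenthal's inequality. For the third, split the sum into residue classes modulo $n$, within which the terms are independent. This gives the bound
$$C_K\sqrt\epsilon\,\min(j,n)\sqrt{\lceil j/n\rceil}\le C_K\sqrt j .$$
Using the moment of order $2K+4$, we get $\mathbb E[((\xi_{[t-j,t-1]}-jd/4)^+)^K]\le C_Kj^{-2}$. The recursion for $O_t$ gives
$$O_t\le\max_{1\le j\le t-n}(\xi_{[t-j,t-1]}-jd/4)^++\big(O_n-(t-n)d/4\big)^+ .$$
Hence $\limsup_t\|O_t\|_K\le C_K$.

Finally, let $w_j=d-D_j+\zeta_j+\epsilon X_j^+$ for $j\ge1$, and $w_j=0$ otherwise. Define $\eta_t$ for $t\ge1$ by
$$X_t+\epsilon X_{[t-\tau,t-1]}=s-nd+w_{[t-\tau,t-1]}+\eta_t .$$
By (15), $\eta_t=O_{t-\tau}+d-D_t$ for $t\ge n$. Solving this recursion with (14) gives $Y_t=-m+G_t+R_t$, where
$$R_t=(g*\zeta)_t+\eta_t-\epsilon(g*\eta)_t+(s-nd)\Big(\phi_{t-1}-\frac1{1+\tau\epsilon}\Big).$$
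The last term tends to zero as $t\to\infty$. The claim follows from (16), the bound on $O_t$, and $\epsilon\sum_j|g_j|\le C$. ∎

**Proof of Proposition 6.** Let $f_t=A_t-ts/n$ and $F_t=Y_t+f_t-X_t$. From $f_{t+n}=f_t-X_t^+$ and (6),
$$f_{t+n}=\min(f_t,F_t-Y_t),\qquad F_{t+1}=\hat pF_t+\hat\epsilon f_{t+n}.$$
For the block $J_k=(kn,(k+1)n]$, put
$$y_k=\max_{J_k}Y^+,\qquad \underline f_k=\min\big(F_{kn+1},\min_{J_k}f\big).$$
Induction on $i$ gives $F_{kn+1+i}\ge\underline f_k-i\hat\epsilon y_k$ for $0\le i\le n$. It follows that
$$\underline f_{k+1}\ge\underline f_k-(1+n\hat\epsilon)y_k .$$
On $J_0$ we have $-s\le f\le0$, and $F_1=0$. Therefore
$$\sum_{t\le Kn}X_t^+=\sum_{J_0}f-\sum_{J_K}f\le-n\underline f_K\le ns+n(1+n\hat\epsilon)\sum_{k<K}y_k .$$
Take expectations, divide by $Kn$, and let $K\to\infty$. ∎
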